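# Precise Minimax Regret for Logistic Regression with a Finite-Sample Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online logistic regression with binary labels, unrestricted weights, and $T$ feature vectors in $\mathbf R^d$ that are known in advance. Jacquet, Shamir and Szpankowski stated that for all bounded features and $d=o(T^{1/3})$ the minimax regret is $\frac d2\log\frac T{2\pi}+C_d+O(d^{3/2}/\sqrt T)$, where $C_d$ is the logarithm of the Jeffreys integral. We show that this remainder is not valid for all features, even when $d=1$, and we replace it by one that is. For every $d$, every $T$ and every spanning feature sequence, the minimax regret satisfies

$$\log(1-\Delta)_+\ \le\ r_T^*-\frac d2\log\frac T{2\pi}-C_d\ \le\ \Delta,$$

where $\Delta$ is an explicit average, under the Jeffreys prior, of a function of the leverage scores. Both sides are attained up to absolute constant factors. The remainder is of order $d^{3/2}/\sqrt T$ for balanced one-hot features, and for geometrically spaced features it vanishes in the wider range $d=o(T^{2/5})$. We also treat arbitrary repeated features, pairwise comparisons among a growing number of players, and independent random features. The proof uses the reverse Brascamp–Lieb and functional Santaló inequalities in place of the saddle point method.

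## 1. Introduction

In online logistic regression a learner assigns probabilities to labels $y_1,\dots,y_T\in\{-1,1\}$, one round at a time, and pays the logarithmic loss. We consider the fixed design problem, in which the features $x^T=(x_1,\dots,x_T)$ are given beforehand. A strategy is then a distribution $Q$ on label sequences. It competes with the models

$$P(y^T|w)=\prod_{t=1}^T\big(1+e^{-y_t\langle x_t,w\rangle}\big)^{-1},\qquad w\in\mathbf R^d,$$

and the *maximal minimax regret* is

$$r_T^*(x^T)=\inf_Q\max_{y^T}\log\frac{\sup_wP(y^T|w)}{Q(y^T)}.$$

Let $B(w)$ be the Fisher information per round. The natural approximation to the regret is

$$\frac d2\log\frac T{2\pi}+C_d(x^T),\qquad C_d(x^T)=\log\int_{\mathbf R^d}\sqrt{\det B(w)}\,dw.\tag{1}$$

Theorem 1 of Jacquet, Shamir and Szpankowski (2022) states that (1) has error $O(d^{3/2}/\sqrt T)$ whenever $x_t\in[0,1]^d$ and $d=o(T^{1/3})$. Their argument applies a saddle point approximation at each $w$. Its accuracy depends on the eigenvalues of $B(w)$, as their Theorem 7 records, and these tend to zero as $|w|\to\infty$. Large weights can carry most of the integral in (1). A remainder that holds for all features must take this into account.

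**Table 1: Comparison of results.** Errors refer to (1).

| Features | Previous results | This paper |
|---|---|---|
| Arbitrary | Error $O(d^{3/2}/\sqrt T)$ stated by Jacquet et al. (2022); $r_T^*\le d\log(eT/d)$, Chardon et al. (2026) | Error between $\log(1-\Delta)_+$ and $\Delta$; it can be of order $d$ |
| Every vector occurs at least $n$ times | Vanishing error for fixed $d$ and finitely many values, Jacquet et al. (2021) | $\Delta\le C^dn^{-1/4}$ for any number and position of the vectors |
| $d+1$ players, at least $n$ games per pair | | $\Delta=O(d/\sqrt n)$ |
| Geometrically spaced on each axis | | $\Delta=O(d^{5/3}/T^{2/3})$ |
| Independent, $d$ fixed | Uniform law on a ball with bounded or penalized weights, Drmota et al. (2025, 2026b) | For every bounded nondegenerate law, the limit of $r_T^*-\frac d2\log T$ with unrestricted weights |

**Our Contributions and Methods.** Theorem 1 bounds the error of (1) from both sides, with absolute constants. It assumes nothing about the norms, conditioning or arithmetic of the features, and does not require a maximum likelihood estimate to exist. It also gives a Bayes mixture whose regret is within $3\Delta$ of the optimum when $\Delta\le1/2$. Theorem 2 bounds $\Delta$ in growing dimension. Theorem 3 shows that errors of order $\Delta$ occur with both signs. Corollary 4 treats random features.

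For the upper bound we compare the posterior with a trial density obtained from a gradient map. Barthe's inequality bounds its normalizing constant, and an integration by parts bounds all remaining losses by leverage scores. For the lower bound we use the Santaló inequality to reduce the problem to a Laplace transform of the score, which we estimate by Fourier analysis.

The lower bound is designed for the regime in which (1) is precise. When $\Delta\ge1$ the bounds above give only the upper estimate. We do not treat non-binary labels.

**Related Work.** Shtarkov (1987) expressed the minimax regret as the logarithm of a sum of maximized likelihoods. Rissanen (1996) proved expansions of the form (1) for fixed regular models on compact parameter sets. For the Bernoulli model, Szpankowski (1998) gave a full expansion. The idea of adding mass to the Jeffreys prior where Laplace's approximation fails appears in Xie and Barron (2000) and Takeuchi and Barron (2024). Our mixture follows this idea.

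For logistic regression, Dowty (2014) proved that the Jeffreys integral is finite for every design. We use his decomposition over bases and his example with rapidly decreasing features. Jacquet et al. (2021, 2022) introduced the precise analysis of the logistic Shtarkov sum and are the closest work. Qian et al. (2024) and Chardon et al. (2026) gave finite-sample bounds for arbitrary designs, which do not identify the constant term. Drmota et al. (2025, 2026a, 2026b) studied random features and large weights in fixed dimension. They found a transition in the coefficient of $\log T$, together with precise expansions of a regularized Shtarkov sum.

Two steps of our proof come from convex geometry. The integration by parts in Section 4.1 is a version of the Stein identity for moment maps (Fathi, 2019). The combination of the Santaló and Cauchy–Schwarz inequalities in Section 4.2 is the argument behind the functional affine isoperimetric inequality of Caglar et al. (2016).

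## 2. Problem Formulation and Notation

Logarithms are natural, and $z_+=\max(z,0)$. The letter $C$ denotes positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute unless a subscript says otherwise. We assume that the $x_t$ are nonzero and span $\mathbf R^d$. This loses nothing, since zero features can be deleted and $\mathbf R^d$ can be replaced by the span. We write $y$ for $y^T$.

Let $\psi(u)=\log(1+e^u)$, $p=\psi'$ and $v=\psi''=p(1-p)$. Then

$$\tfrac14e^{-|u|}\le v(u)\le e^{-|u|},\qquad (\log v)'(u)=1-2p(u)=-\tanh\tfrac u2,\qquad |v''|\le v.\tag{2}$$

Put $u_t=\langle x_t,w\rangle$ and $v_t=v(u_t)$. With $L(w)=\sum_t\psi(u_t)$ and $A(y)=\frac12\sum_t(1+y_t)x_t$, we have $P(y|w)=e^{\langle A(y),w\rangle-L(w)}$. By Shtarkov (1987),

$$r_T^*(x^T)=\log S,\qquad S=\sum_y\sup_wP(y|w).$$

We also use the divergence $D_w(\xi)=L(w+\xi)-L(w)-\langle\nabla L(w),\xi\rangle$.

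For positive weights $m=(m_t)$ define

$$H_m=\sum_tm_t\,x_t\otimes x_t,\qquad h_t^m=m_t\langle x_t,H_m^{-1}x_t\rangle.$$

The *leverage scores* $h_t^m$ lie in $(0,1]$ and sum to $d$. By the Cauchy–Binet formula, $\det H_m=\sum_{|I|=d}\det(x_t:t\in I)^2\prod_{t\in I}m_t$. Hence $\log\det H_m$ is convex in $(\log m_t)$, with gradient $(h^m_t)$, and

$$\log\det H_{m'}\ge\log\det H_m+\sum_th_t^m\log(m_t'/m_t).\tag{3}$$

The Fisher information is $H(w)=H_v=\nabla^2L(w)=TB(w)$. Set

$$j(w)=\sqrt{\det(H(w)/2\pi)},\qquad J=\int_{\mathbf R^d}j(w)\,dw.$$

Thus (1) equals $\log J$. By Cauchy–Binet and (2), $j$ decays exponentially. We write $\mathbf E_J$ for expectation under the Jeffreys prior $j/J$.

## 3. Main Results

### 3.1. Minimax Regret for General Case

The Gaussian approximation at $w$ gives the logit $u_t$ the variance

$$\ell_t(w)=\langle x_t,H(w)^{-1}x_t\rangle.$$

The curvature $v(u_t)$ changes on a scale of order one. We therefore expect the approximation to handle round $t$ well when $\ell_t$ is small. The share of the information that comes from this round is its leverage $h_t=v_t\ell_t$. This leads us to define

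$$\varepsilon(w)=\sum_{t=1}^Th_t(w)\min\{1,\ell_t(w)\}\ \in[0,d].\tag{4}$$

Our main result says that $\varepsilon$ controls the whole error.

**Theorem 1** *There is an absolute constant $\kappa$ such that, for all $d$, $T$ and $x^T$,*

$$\int(1-\kappa\varepsilon(w))_+\,j(w)\,dw\ \le\ S\ \le\ \int e^{\kappa\varepsilon(w)}j(w)\,dw.\tag{5}$$

*The upper bound holds for each label sequence separately:*

$$\sup_wP(y|w)\le\int P(y|w)\,e^{\kappa\varepsilon(w)}j(w)\,dw.\tag{6}$$

*Consequently, with $\Delta=\log\mathbf E_J\,e^{\kappa\varepsilon}$,*

$$\log(1-\Delta)_+\ \le\ r_T^*(x^T)-\frac d2\log\frac T{2\pi}-C_d(x^T)\ \le\ \Delta.\tag{7}$$

Inequality (7) follows from (5) because $\kappa\mathbf E_J\varepsilon\le\Delta$. If $\Delta\le1/2$, the error of (1) is at most $2\Delta$ in absolute value. In that case, by (6), the Bayes mixture with prior proportional to $e^{\kappa\varepsilon}j$ has regret at most $r_T^*+3\Delta$ on every sequence, including linearly separable ones.

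### 3.2. Size of the Remainder

We now bound $\Delta$ for three kinds of features. Let $e_1,\dots,e_d$ be the standard basis.

**Theorem 2**

*(i) Suppose that every vector in $x^T$ occurs at least $n$ times. Then for all $0<\lambda<1$,*

$$\Delta\le4(e^\kappa/\lambda)^d\,n^{-(1-\lambda)/2}.$$

*If there are $N$ distinct vectors, then also $\Delta\le\binom Nd\big((1+C/\sqrt n)^d-1\big)$.*

*(ii) Let $e_0=0$. Suppose that the features are the vectors $e_i-e_k$, $0\le k<i\le d$, with arbitrary multiplicities that are all at least $n$. Then $\Delta\le Cd/\sqrt n$.*

*(iii) Let $T=dn$ and $m=n^{2/3}$. For the features $\exp(-s/m)\,e_i$, with $1\le s\le n$ and $1\le i\le d$, we have $\Delta\le Cd^{5/3}/T^{2/3}$.*

The first bound in (i) is uniform in the number and position of the vectors. It is $O_d((\log n)^d/\sqrt n)$ for fixed $d$, and it vanishes as long as $d$ is at most a small multiple of $\log n$. The second bound gives the rate $T^{-1/2}$ for a fixed finite set of features in fixed proportions. Part (ii) is the Bradley–Terry model of a round-robin tournament. Part (iii) shows that (1) can be precise for all $d=o(T^{2/5})$, with no repeated feature.

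Next we show that neither side of (7) can be improved in order. Let $\mathcal X(n,m,\tau)$ be the design that contains, for each $i\le d$, $n$ copies of $e_i$ and one copy of each of $\tau e_i,\dots,\tau^me_i$. Here $T=d(n+m)$.

**Theorem 3** *There is an absolute constant $n_0$ such that the following hold for $\mathcal X(n,m,\tau)$, for all $d$ and all $n\ge n_0$.*

*(i) If $m=0$, then $r_T^*-\log J\asymp\Delta\asymp d^{3/2}/\sqrt T$.*

*(ii) If $m\ge n_0$ and $0<\tau<\tau_0(n,m)$, then*

$$\log J-r_T^*\asymp\Delta\asymp\frac{dm}{m+\sqrt n}.$$

Take $d=1$ and $m=n$ in (ii). The features lie in $[0,1]$ and $B(0)\ge1/8$, yet the error of (1) stays bounded away from zero as $T\to\infty$. So no remainder that depends only on $d$ and $T$ can both vanish and hold for all features.

### 3.3. Random Features

For random features one would like to replace $B$ by its mean. Theorem 1 determines when this is possible.

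**Corollary 4** *Fix $d$, and let $x_1,x_2,\dots$ be independent copies of a bounded random vector $x$ with $\mathbf E[x\otimes x]$ nonsingular. Put*

$$\bar B(w)=\mathbf E[v(\langle x,w\rangle)\,x\otimes x],\qquad\bar J=\int\sqrt{\det\bar B(w)}\,dw\in(0,\infty].$$

*Then $r_T^*(x^T)-\frac d2\log\frac T{2\pi}\to\log\bar J$ in probability. In particular, $r_T^*-\frac d2\log T$ is bounded in probability if and only if $\bar J<\infty$.*

For the uniform law on a ball, $\det\bar B(w)$ decays like $|w|^{-d-2}$ (Drmota et al., 2026b, Proposition 3). Thus $\bar J=\infty$ for that law when $d\ge2$.

## 4. Analysis

We use two inequalities from convex geometry.

**Reverse Brascamp–Lieb inequality** (Barthe, 1998). Let $\theta_t$ be unit vectors and $c_t>0$, with $\sum_tc_t\theta_t\otimes\theta_t=I_d$. Let $f_t\ge0$ be integrable on $\mathbf R$. If $f$ is measurable and $f(\sum_tc_ts_t\theta_t)\ge\prod_tf_t(s_t)^{c_t}$ for all real $s_t$, then $\int f\ge\prod_t(\int f_t)^{c_t}$.

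**Functional Santaló inequality** (Artstein-Avidan et al., 2004; Lehec, 2009). Let $f,g\ge0$ be Borel functions on $\mathbf R^d$ with $f(z)g(x)\le e^{-\langle x,z\rangle}$ for all $x,z$. If $f$ is integrable with barycenter $0$, then $\int f\int g\le(2\pi)^d$.

### 4.1. Proof of Theorem 1: Upper Bound

It suffices to prove that for every $\hat w\in\mathbf R^d$,

$$\Phi:=\int e^{-D_{\hat w}(w-\hat w)}e^{\kappa\varepsilon(w)}j(w)\,dw\ge1.\tag{8}$$

To see this, let $z_s=(1-s)A(y)+s\nabla L(0)$ with $0<s<1$. The function $L(w)-\langle z_s,w\rangle$ is at least $\frac s2\sum_t|u_t|$, so it has a minimizer $\hat w$. Then (8) says

$$\int e^{\langle z_s,w\rangle-L(w)}e^{\kappa\varepsilon}j\,dw\ge e^{\langle z_s,w'\rangle-L(w')}\quad\text{for all }w'.$$

Dominated convergence as $s\to0$ gives (6). Summing (6) over $y$ gives the upper bound in (5).

Nothing in (8) changes when $x_t$ is replaced by $-x_t$, so we assume $\langle x_t,\hat w\rangle\le0$ for all $t$. Our trial density is built from the following one-dimensional lemma, proved in Appendix A.

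**Lemma 5** *Fix $\hat u\le0$. For $\delta\in\mathbf R$ write*

$$u=\hat u+\delta,\qquad D=\psi(u)-\psi(\hat u)-p(\hat u)\delta,\qquad\omega=\min(1,\delta^2),\qquad k=D\omega.$$

*There are a continuous function $a(\delta)>0$ and a measurable function $b(\delta)\in[v(\hat u),1]$ with the following properties, where $K(\delta)=\int_0^\delta s\,a(s)\,ds$.*

*(a) $K\ge D-k$.*

*(b) $v(u)\omega^2\le Ck$ and $k\le C\delta\int_0^\delta a\omega$. If $u\ge1$, then $u\le Ck$.*

*(c) $a\le Ce^{2u_+}v(u)$. If $|\delta|\le1$, then $v(u)\le Ca$.*

*(d) $\log\dfrac{a^2}{v(u)\,b}\le C(\omega+k)$.*

*(e) For every $0<c\le1$,*

$$b\le\beta(c)\Big(1+\frac{Ck}c\Big),\qquad\text{where }\ \beta(c)=\frac1{2\pi c}\Big(\int_{\mathbf R}e^{-K/c}a\,d\delta\Big)^2.$$

Apply the lemma to each $t$, with $\hat u=\langle x_t,\hat w\rangle$. Put $\xi=w-\hat w$ and $\delta_t=\langle x_t,\xi\rangle$. The resulting functions $a_t,b_t,D_t,K_t,k_t,\omega_t$ are evaluated at $\delta_t$ unless stated otherwise. Note that $D_{\hat w}(\xi)=\sum_tD_t$.

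**Step 1: the trial density.** Let $R_t''=a_t$ and $R_t(0)=R_t'(0)=0$, and put $R(\xi)=\sum_tR_t(\delta_t)$. Its Hessian $H_a$ is positive definite. So $\nabla R$ is a $C^1$ diffeomorphism from $\mathbf R^d$ onto the interior $\Omega$ of the domain of the convex conjugate $R^*$ (Rockafellar, 1970, Theorem 26.5). Moreover $R_t^*(R_t'(\delta))=K_t(\delta)$ and $R^*(\nabla R(\xi))=\sum_tK_t$. Therefore

$$Z:=\int e^{-R^*(z)}dz=\int e^{-\sum_tK_t}\det H_a\,d\xi.$$

This is finite because $R^*(z)\ge|z|-\max_{|\xi|\le1}R(\xi)$. For the rest of this subsection, $\mathbf E$ refers to the density $Z^{-1}e^{-\sum_tK_t}\det H_a$. Define

$$\Theta=\mathbf E\sum_th_t^a\omega_t\le d.$$

We shall show that $\log\Phi\ge\kappa\mathbf E\varepsilon-C\Theta$ and $\Theta\le C\mathbf E\varepsilon$.

**Step 2: integration by parts.** We claim that

$$\mathbf E\sum_tk_t\le C\Theta.\tag{9}$$

Fix $t$ and $z_0\in\Omega$. Consider $\phi(s)=R^*(z_0+sx_t)$ on the interval where $z_0+sx_t\in\Omega$. At the corresponding point $\xi$ we have $\phi'=\delta_t$ and $\phi''=\langle x_t,H_a^{-1}x_t\rangle$.

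The function $R-\langle z_0,\cdot\rangle$ is strictly convex and has a minimizer, so it is coercive. At its minimizer on the hyperplane $\delta_t=0$, the gradient of $R$ lies in $z_0+\mathbf Rx_t$. After moving $z_0$ along this line we may thus assume $\phi'(0)=0$.

Let $g(\delta)=\int_0^\delta a_t\omega$. Then $g(\phi'(s))$ has the sign of $s$. For $s_-<0<s_+$ it follows that

$$\int_{s_-}^{s_+}\big(g'(\phi')\phi''-\phi'g(\phi')\big)e^{-\phi}\,ds=\Big[g(\phi')e^{-\phi}\Big]_{s_-}^{s_+}\ge0.$$

Let the interval grow, and integrate over all lines parallel to $x_t$. This gives $\mathbf E[\delta_tg(\delta_t)]\le\mathbf E[h_t^a\omega_t]$. Lemma 5(b) now yields (9).

**Step 3: the normalizing constant.** Put

$$\lambda_t=\mathbf Eb_t,\qquad\sigma_t^2=\langle x_t,H_\lambda^{-1}x_t\rangle,\qquad c_t=\lambda_t\sigma_t^2\in(0,1],\qquad\theta_t=H_\lambda^{-1/2}x_t/\sigma_t.$$

The $\theta_t$ are unit vectors and $\sum_tc_t\theta_t\otimes\theta_t=I_d$. Since $R^*(\sum_t\rho_tx_t)\le\sum_tR_t^*(\rho_t)$ for all real $\rho_t$, Barthe's inequality applies to

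$$f(z)=e^{-R^*(H_\lambda^{1/2}z)},\qquad f_t(s)=e^{-R_t^*(c_ts/\sigma_t)/c_t}.$$

Here $\int f=Z/\sqrt{\det H_\lambda}$ and $\int f_t=\sqrt{2\pi\beta_t(c_t)/\lambda_t}$. Taking expectations in Lemma 5(e) gives $c_t\log(\lambda_t/\beta_t(c_t))\le C\,\mathbf Ek_t$. By (9),

$$\log Z\ge\tfrac12\log\det(2\pi H_\lambda)-C\Theta.\tag{10}$$

**Step 4: comparison with the posterior.** By Jensen's inequality,

$$\log\Phi\ge\log Z-\tfrac d2\log2\pi+\mathbf E\Big[\sum_t(K_t-D_t)+\tfrac12\log\det H-\log\det H_a+\kappa\varepsilon\Big].$$

Two applications of (3), followed by Lemma 5(d) and $h_t^a\le1$, give

$$\log\frac{\det H\,\det H_b}{(\det H_a)^2}\ge\sum_th_t^a\log\frac{v_tb_t}{a_t^2}\ge-C\sum_t(h_t^a\omega_t+k_t).$$

By concavity of $\log\det$, we have $\mathbf E\log\det H_b\le\log\det H_\lambda$. Together with Lemma 5(a), (9) and (10), these bounds yield

$$\log\Phi\ge\kappa\,\mathbf E\varepsilon-C\Theta.\tag{11}$$

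**Step 5: from $\Theta$ to $\varepsilon$.** Let $X=\{t:u_t>U\}$, where $U\ge1$. Lemma 5(b) and (9) give $\mathbf E|X|\le C\Theta/U$. Fix the absolute constant $U$ so that $\mathbf E|X|\le\Theta/2$. Then

$$\Theta\le2\,\mathbf E\sum_{t\notin X}h_t^a\omega_t.$$

For $0<s<1$ let $I=\{t:\omega_t>s\}$. This set contains $X$. By Lemma 5(c), there is an absolute $C_1\ge1$ such that $a_t\le C_1v_t$ on $I\setminus X$ and $a_t\ge v_t/C_1$ off $I$.

For positive semidefinite matrices with invertible sum,

$$\operatorname{tr}M_1(M_1+M_2)^{-1}=d-\operatorname{tr}M_2(M_1+M_2)^{-1}$$

increases with $M_1$ and decreases with $M_2$. Write $H^I=\sum_{t\in I}v_tx_t\otimes x_t$. We obtain

$$\sum_{t\in I\setminus X}h_t^a\le\operatorname{tr}\Big[C_1H^I\big(C_1H^I+C_1^{-1}(H-H^I)\big)^{-1}\Big]\le C_1^2\sum_{t\in I}h_t.$$

Integration over $s$ gives $\Theta\le2C_1^2\,\mathbf E\sum_th_t\omega_t$. For any $0<\eta\le1$,

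$$h_t\omega_t\le\eta\,v_t\omega_t^2+\eta^{-1}h_t\min(1,\ell_t).$$

This is immediate if $\ell_t\ge1$, and otherwise follows from $\ell\omega\le\eta\omega^2+\ell^2/\eta$. Lemma 5(b) and (9) now give $\Theta\le C\eta\Theta+C\eta^{-1}\mathbf E\varepsilon$. Choosing $\eta$ small, we find $\Theta\le C\,\mathbf E\varepsilon$. By (11), inequality (8) holds for every sufficiently large absolute $\kappa$. ∎

### 4.2. Proof of Theorem 1: Lower Bound

Let $g=A(y)-\nabla L(w)$ be the score, and define

$$\Lambda(w,y)=\sup_\xi\Big\{2\langle g,\xi\rangle-\tfrac32\langle\nabla D_w(\xi),\xi\rangle+D_w(\xi)\Big\}\in[0,\infty].\tag{12}$$

For a Gaussian location model, $\Lambda$ would equal $\langle g,H^{-1}g\rangle$ and $e^{-\Lambda}$ would have mean $3^{-d/2}$. The next lemma, proved in Appendix B, bounds the shortfall in our model.

**Lemma 6** *For every $w$, we have $3^{d/2}\sum_yP(y|w)e^{-\Lambda(w,y)}\ge1-C\varepsilon(w)$.*

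We claim that for every $y$,

$$3^{d/2}m_y\le\sup_wP(y|w),\qquad\text{where }\ m_y=\int P(y|w)e^{-\Lambda(w,y)}j(w)\,dw.\tag{13}$$

Summing (13) over $y$ and using Lemma 6 gives the lower bound in (5). The positive part may be taken because the left side in Lemma 6 is nonnegative.

To prove (13), assume $m_y>0$. Let $\mu$ be the probability density $P(y|w)e^{-\Lambda}j/m_y$. It has a finite mean $\bar w$, since $j$ decays exponentially.

Put $\phi(x)=3L(\bar w+x)$. The function $e^{-\phi^*}$ is bounded, has bounded support and has positive integral. Let $z_0$ be its barycenter. Apply the Santaló inequality to $e^{-\phi^*(z_0+\cdot)}$ and $e^{-\phi+\langle z_0,\cdot\rangle}$, and substitute $z=\nabla\phi(x)$ in $\int e^{-\phi^*(z)}dz$. This gives

$$\int e^{\phi(x)-\langle x,\nabla\phi(x)\rangle}\det\nabla^2\phi(x)\,dx\ \int e^{-\phi(x)+\langle z_0,x\rangle}dx\le(2\pi)^d.$$

Write $\xi=\bar w-w$. By the Cauchy–Schwarz inequality,

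$$1\ge3^{d/2}\int j(w)\,e^{\frac12\langle3\nabla L(w)-z_0,\xi\rangle}dw\ge3^{d/2}m_y\,\mathbf E_\mu e^{Y},$$

where

$$Y=\Lambda(w,y)-\log P(y|w)+\tfrac12\langle3\nabla L(w)-z_0,\xi\rangle.$$

Bound $\Lambda$ from below by using this $\xi$ in (12). We have

$$\nabla D_w(\xi)=\nabla L(\bar w)-\nabla L(w),\qquad\log P(y|\bar w)-\log P(y|w)=\langle g,\xi\rangle-D_w(\xi).$$

The terms containing $D_w(\xi)$ and $\nabla L(w)$ cancel, and we are left with

$$Y\ge-\log P(y|\bar w)+\big\langle3A(y)-\tfrac32\nabla L(\bar w)-\tfrac12z_0,\ \xi\big\rangle.$$

Since $\mathbf E_\mu\xi=0$, Jensen's inequality gives $3^{d/2}m_y\le P(y|\bar w)$. This proves (13) and completes the proof of Theorem 1. ∎

### 4.3. Proof of Theorem 2

We shall use the following consequences of $\sqrt{v(u)}=1/(2\cosh\frac u2)$:

$$\int\sqrt{v}\,du=\pi,\qquad\int\sqrt v\,\min\Big(1,\frac1{nv}\Big)du\le\frac C{\sqrt n}.\tag{14}$$

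**Part (i).** Repetition gives $\ell_t\le1/(nv_t)$. By (2),

$$\min(1,\ell_t)\le\ell_t^{1-\lambda}\le16\,n^{\lambda-1}\,v(\lambda u_t)/v(u_t).$$

All eigenvalues of $H(w)^{-1}H(\lambda w)$ are at least one. Hence

$$\varepsilon(w)\le16n^{\lambda-1}\operatorname{tr}\big(H(w)^{-1}H(\lambda w)\big)\le16d\,n^{\lambda-1}\frac{j(\lambda w)^2}{j(w)^2}.$$

Thus $\mathbf E_J\sqrt{\varepsilon/d}\le4\lambda^{-d}n^{-(1-\lambda)/2}$. The first bound follows from $e^{\kappa\varepsilon}-1\le e^{\kappa d}\sqrt{\varepsilon/d}$.

For the second bound, let $n_x$ be the multiplicity of $x$, and let $I$ range over the bases formed from the distinct feature vectors. Let $j_I$ be the function $j$ of the design that keeps only the vectors of $I$, with all their copies. Put

$$\varepsilon_I=\sum_{x\in I}\min\{1,1/(n_xv(\langle x,w\rangle))\}.$$

By Cauchy–Binet, $j^2=\sum_Ij_I^2$, and the copies of $x$ have total leverage $\sum_{I\ni x}j_I^2/j^2$. So $\varepsilon\le\sum_I(j_I/j)^2\varepsilon_I$. Convexity and $j_I\le j$ give

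$$j\,(e^{\kappa\varepsilon}-1)\le\sum_Ij_I\,(e^{\kappa\varepsilon_I}-1).\tag{15}$$

Under the density proportional to $j_I$, the variables $\langle x,w\rangle$, $x\in I$, are independent with density $\sqrt v/\pi$. Integrate (15), and use (14) and $\int j_I\le J$.

**Part (ii).** Put $w_0=0$. Split $\mathbf R^d$ according to the order of $w_0,\dots,w_d$, and fix one of these regions. As linear coordinates on it use the consecutive gaps $s_1,\dots,s_d\ge0$. Write $i\prec t$ if gap $i$ lies between the two players compared in round $t$. Then $|u_t|=\sum_{i\prec t}s_i$.

Join these two players by a path through intermediate players as follows. Each gap longer than $1$ is a step. Each maximal run of the other gaps is cut into steps of length in $(1,2]$ and at most one shorter step. There are at most $1+2|u_t|$ steps. By Cauchy–Schwarz, $\ell_t$ is at most the sum of $1/(nv(l))$ over the step lengths $l$. Hence

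$$\ell_t\le\frac Cn\Big(1+\sum_{i\prec t}(e^{s_i}-1)\Big).$$

In particular $\ell_t\le C/n$ if $|u_t|\le1$. With $f(s)=\min\{1,(e^s-1)/n\}$, we conclude that for an absolute constant $M$,

$$\kappa\varepsilon\le\frac{Cd}n+\frac M4\sum_th_t\tanh\frac{|u_t|}2\sum_{i\prec t}f(s_i).\tag{16}$$

Let $\Gamma=e^{2M}-1$. We may assume $n\ge\Gamma$, since always $\Delta\le\kappa d$. Define $\nu(s)=\frac12\log(1+\Gamma f(s))$. Then $\nu(0)=0$ and

$$Mf\le\nu\le M,\qquad0\le\nu'(s)\le\tfrac12\min(1,\Gamma e^s/n)\quad\text{a.e.}$$

So $s_i'=s_i-\nu(s_i)$ is a bi-Lipschitz bijection of $[0,\infty)$, and $ds_i/ds_i'\le1+C\min(1,e^{s_i'}/n)$.

By concavity of $\tanh$, we have $\log(v(u')/v(u))\ge\frac12(u-u')\tanh\frac u2$ for $0\le u'\le u$. Together with (3) and (16), this shows $j(s)e^{\kappa\varepsilon(s)}\le e^{Cd/n}j(s')$. Therefore

$$\int je^{\kappa\varepsilon}ds\le e^{Cd/n}\int j(s)\prod_i\big(1+C\min(1,e^{s_i}/n)\big)ds.\tag{17}$$

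The features that do not cross gap $i$ fail to span $\mathbf R^d$, so $\sum_{t:\,i\prec t}h_t\ge1$. It follows that

$$\partial_i\log j=-\tfrac12\sum_{t:\,i\prec t}h_t\tanh\tfrac{|u_t|}2\le-\tfrac12\tanh\tfrac{s_i}2.$$

Thus $j(s)/\prod_i\sqrt{v(s_i)}$ decreases in each coordinate, while the product in (17) increases. Under a product measure, an increasing and a decreasing function have nonpositive covariance (Harris's inequality). We apply this to the density proportional to $\prod_i\sqrt{v(s_i)}$. By (14), the right side of (17) is at most $e^{Cd/n}(1+C/\sqrt n)^d\int j\,ds$. Summing over the regions proves (ii).

**Part (iii).** When the features lie on the coordinate axes, $\log S$, $\log J$ and $\Delta$ are sums over the axes. So let $d=1$ and $x_s=e^{-s/m}$. Now $\varepsilon\le1$, and it suffices to show $\mathbf E_J\varepsilon\le Cn^{-2/3}$. With $H_4=\sum_sx_s^4v(x_sw)$ we have $\varepsilon\le\min(1,H_4/H^2)$.

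Suppose first that $|w|\le1/x_n$, and put $\sigma=\min(1,1/|w|)$. At least $\lfloor m\rfloor$ features lie in $[\sigma/e,e\sigma]$, and every interval $[a,ea]$ contains at most $m+1$ features. By (2), $H\ge m\sigma^2/C$ and $H_4\le Cm\sigma^4$. Hence $\varepsilon\le C/m$ on this range, and

$$J\ge\frac{\sqrt m}C\int_1^{1/x_n}\frac{dw}w=\frac n{C\sqrt m}.$$

Suppose next that $u=x_n|w|\ge1$. Features larger than $ex_n$ contribute at most $Cmx_n^4e^{-eu}$ to $H_4$, while $H\ge mx_n^2e^{-eu}/C$. So $H_4\le Cx_n^2H$. With $I(u)=H/x_n^2$, this range contributes at most

$$C\int_1^\infty\min(I^{1/2},I^{-1/2})\,du$$

to $\int j\varepsilon$. The last integral is bounded, because $(\log I)'\le-\tanh\frac12$. Altogether, $\mathbf E_J\varepsilon\le C(1/m+\sqrt m/n)=O(n^{-2/3})$. ∎

### 4.4. Proof of Theorem 3

By additivity over the axes we may take $d=1$. From (14) and (15),

$$\Delta\le e^\Delta-1\le C(m+1)/J.\tag{18}$$

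For $m=0$ we have $J=\sqrt{\pi n/2}$, and $S$ is the Bernoulli Shtarkov sum

$$S_n=\sqrt{\pi n/2}+\tfrac23+O(n^{-1/2})$$

(Szpankowski, 1998). Hence $\log(S/J)\asymp n^{-1/2}$. Part (i) follows from (18) and $\Delta\ge\log(S/J)$.

Now let $m\ge n_0$. Each $P(y|w)$ is log-concave in $w$. It tends to zero at both ends, except that each of the two constant sequences has limit one at one end. Summing total variations, we find

$$S=1+\tfrac12\int\|g\|_1\,dw,\qquad J=(2\pi)^{-1/2}\int\|g\|_2\,dw,$$

where $g$ is the score and the norms are taken under $P(\cdot|w)$.

Write $g=\sum_{i=0}^mg_i$, where $g_i$ comes from the features equal to $\tau^i$. For either norm, $\int\|g_i\|dw$ does not depend on $\tau$. The part of this integral outside $\{\tau^{1/2}<\tau^i|w|<\tau^{-1/2}\}$ tends to zero with $\tau$. These sets are disjoint, so the triangle inequality gives, as $\tau\to0$,

$$S\to S_n+m,\qquad J\to\sqrt{\pi/2}\,(\sqrt n+m).$$

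Since $\sqrt{\pi/2}>1$, for large $n_0$ and small $\tau$ we have

$$\log(J/S)\asymp1-S/J\asymp m/(m+\sqrt n).$$

Part (ii) follows from (18) and $\Delta\ge1-S/J$. ∎

### 4.5. Proof of Corollary 4

Almost surely the features span $\mathbf R^d$ for all large $T$. Set $\varepsilon=0$ when they do not. Let $f_T=\sqrt{\det B}$ and $f=\sqrt{\det\bar B}$. For each $w$, almost surely $f_T(w)\to f(w)$ and $\varepsilon(w)\le d\max_t\ell_t(w)\to0$. If $\bar J=\infty$, the claim follows from Fubini's theorem, Fatou's lemma and the lower bound in (5).

Suppose that $\bar J<\infty$. Cauchy–Binet and independence give $\mathbf Ef_T^2=d!\binom TdT^{-d}f^2\le f^2$. Hence $\mathbf E|f_T-f|\le2\mathbf E(f-f_T)_+$, and dominated convergence gives $\mathbf E\int|f_T-f|\to0$. Since $\varepsilon\le d$, both sides of (5), divided by $(T/2\pi)^{d/2}$, tend to $\bar J$ in mean. ∎

## Appendix A. Proof of Lemma 5

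Write $\hat v=v(\hat u)$, $\hat p=p(\hat u)\le2\hat v$ and $\gamma=1-2\hat p\in[0,1)$. The mean curvature between $\hat u$ and $u$ is

$$\bar v(\delta)=\frac{D'(\delta)}\delta=\int_0^1v(\hat u+s\delta)\,ds=\sqrt{v(u)\hat v}\;\frac{\sinh(\delta/2)}{\delta/2}.\tag{19}$$

Let $M=10^5$, and let $\eta\in(0,1]$ be an absolute constant to be fixed in the proof of (e). Define

$$a(\delta)=\begin{cases}\bar v(\delta)+M\hat v\,\delta_+^2,&\delta\ge-1,\\ v(u)\,\bar v(-1)/v(\hat u-1),&\delta<-1,\end{cases}\qquad b(\delta)=\begin{cases}\max\{\hat v,\ \eta\,p(u)/\delta^2\},&\delta\ge1,\\ \hat v,&\delta<1.\end{cases}$$

**Parts (a)–(d).** We consider three ranges of $\delta$.

*The range $|\delta|\le1$.* Here $K\ge D$. By (2), $a\asymp v(u)\asymp\hat v$ and $D\asymp\hat v\delta^2$. This gives (a)–(c). By (19), $a^2/(v(u)\hat v)\le1+C\delta^2$, which gives (d).

*The range $\delta<-1$.* Here $k=D$ and $K\ge0$, so (a) holds. We have $a\asymp v(u)\le\hat v$, which gives (c) and (d). Also $|\delta|D(-1)\le D\le\hat p|\delta|$, so $D\asymp\hat v|\delta|$. Since $|\int_0^\delta a\omega|\ge\hat v/C$, part (b) follows.

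*The range $\delta\ge1$.* Again $K\ge D$. Convexity gives $D\ge\delta D(1)\ge\hat v\delta/C$, and therefore

$$\max\{p(u),u\}\le\psi(u)=D+\psi(\hat u)+\hat p\delta\le CD.\tag{20}$$

Moreover,

$$\delta\int_0^\delta a\omega\ge\int_0^\delta D'\omega\ge\tfrac14\big(D(\delta)-D(\tfrac12)\big)\ge\tfrac18D(\delta).$$

These two bounds give (b). Next, $\bar v\le p(u)/\delta$ and $\hat v\delta^3\le6e^u\le12e^{u_+}p(u)$. So $a\le Ce^{u_+}p(u)/\delta$. Since $p(u)\le2e^{u_+}v(u)$, we obtain (c) and $a^2/(v(u)b)\le Ce^{3u_+}/\eta$. With (20) this gives (d).

**Part (e).** We first show that $\beta(c)\ge\hat v$. Let $r(\delta)=\hat v^{-1}\int_0^\delta a$, with inverse $\delta(r)$. Put $G(r)=\int_0^r\delta(s)\,ds=K(\delta(r))/\hat v$, and let $G=\infty$ outside the range of $r$. With $m=\hat v/c$, the claim reads

$$\int e^{-mG(r)}dr\ge\int e^{-mr^2/2}dr.\tag{21}$$

By (2) and (19), $|\bar v/\hat v-1-\gamma\delta/2|\le\delta^2$ for $|\delta|\le1$. Also $1+\gamma\delta/2\le2\delta^2$ for $\delta\ge1$. Hence

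$$r(s)\ge s+\frac{\gamma s^2}4+\frac{(M-2)s^3}3\quad(s\ge0),\qquad-r(-s)\ge s-\frac{\gamma s^2}4-\frac{s^3}3\quad(0\le s\le1).$$

For $0\le r\le1/10$ put $f=\gamma r^2/4+r^3\le0.35r^2$. At $s=r-f$ the first right-hand side is at least $r$. At $s=r+f$ the second is at least $r$. So $\delta(r)\le r-f$ and $|\delta(-r)|\le r+f$. Integrating, we get $G(r)+G(-r)\le r^2$, and thus

$$e^{-mG(r)}+e^{-mG(-r)}\ge2e^{-mr^2/2},\qquad0\le r\le1/10.$$

For $r\ge1/5$ we have $\delta(r)\le(3r/(M-2))^{1/3}\le r/8$. Hence $G(r)\le r^2/8$ and

$$\int_{1/5}^\infty e^{-mG(r)}dr\ge2\int_{1/10}^\infty e^{-mr^2/2}dr.$$

The last two displays prove (21).

It remains to bound $p(u)/\delta^2$ for $\delta\ge1$. Let $\delta_c>0$ solve $K(\delta_c)=c$. Then $\int_0^{\delta_c}e^{-K/c}a\ge c/(e\delta_c)$, so

$$\delta_c^{-2}\le C\beta(c)/c.$$

If $\delta\ge\delta_c$, then (20) gives $p(u)/\delta^2\le C\beta(c)k/c$.

If $1\le\delta<\delta_c$, apply (20) at $\delta_c$, where $D(\delta_c)\le c\le1$. This gives $e^{\hat u+\delta_c}=e^{\psi(\hat u+\delta_c)}-1\le Cc$. Therefore

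$$\frac{p(u)}{\delta^2}\le\frac{e^{\hat u+\delta}}{\delta^2}\le\frac{2e^{\hat u+\delta_c}}{\delta_c^2}\le C_2\beta(c)$$

for an absolute $C_2\ge1$. The choice $\eta=1/C_2$ completes the proof. ∎

## Appendix B. Proof of Lemma 6

Fix $w$. We may assume $\varepsilon=\varepsilon(w)\le1$. Both $\Lambda$ and $\varepsilon$ are invariant under linear changes of coordinates, so we also assume $H(w)=I_d$. Then $\ell_t=|x_t|^2$.

For $\zeta\in\mathbf R^d$ write $\zeta_t=\langle x_t,\zeta\rangle$. Put $\gamma_t=1-2p(u_t)$, and define the polynomials

$$V(\zeta)=\sum_{\ell_t\le1}v_t\gamma_t\zeta_t^3,\qquad N(\zeta)=\sum_{\ell_t\le1}v_t\zeta_t^4+\sum_{\ell_t>1}v_t\zeta_t^2.$$

Since $|\sum_tv_tc_tx_t|^2\le\sum_tv_tc_t^2$ for all real $c_t$, we have $|\nabla V|^2\le9N$. Also

$$N(\zeta+\zeta')\le8N(\zeta)+8N(\zeta'),\qquad N(\zeta)\le\varepsilon\ \text{ for }|\zeta|\le1.\tag{22}$$

Let $G$ be a standard Gaussian vector in $\mathbf R^d$. We use three standard facts (Boucheron et al., 2013; Janson, 1997):

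- the Poincaré inequality $\operatorname{Var}f(G)\le\mathbf E|\nabla f(G)|^2$;
- the bound $\mathbf P(f(G)>\mathbf Ef(G)+r)\le e^{-r^2/2\sigma^2}$ for $\sigma$-Lipschitz $f$;
- the bound $\|f(G)\|_{24}\le C\|f(G)\|_1$ for polynomials of degree at most $6$, with $C$ independent of $d$.

Since $\mathbf EN(G)\le3\varepsilon$ and $V$ is odd, they give

$$\|N(G)\|_{24}\le C\varepsilon,\qquad\|V(G)\|_{24}\le C\sqrt\varepsilon.\tag{23}$$

### B.1. A Polynomial Lower Bound

Let $D_t(s)=\psi(u_t+s)-\psi(u_t)-p(u_t)s$ and $E_t(s)=\frac32sD_t'(s)-D_t(s)$. Then

$$\Lambda=\sup_\xi\Big\{2\langle g,\xi\rangle-\sum_tE_t(\xi_t)\Big\}.$$

By (2), $E_t''=2D_t''+\frac32sD_t'''>0$ on $[-1,1]$. The derivative $E_t'=\frac32sD_t''+\frac12D_t'$ has the sign of $s$. Its absolute value is less than $0.3v_t$ at $s=\pm1/10$. For $|s|\ge1$ it is at least $\frac12(1-e^{-1})v_t>0.3v_t$.

Let $\tilde E_t$ agree with $E_t$ on $[-1/10,1/10]$ and continue along the tangent lines. By the preceding facts, $\tilde E_t$ is a convex minorant of $E_t$. Taylor's formula shows that, for all real $s$,

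$$\tilde E_t(s)=v_t\big(s^2+\tfrac7{12}\gamma_ts^3+O(s^4)\big),\qquad\tilde E_t(s)=O(v_ts^2).$$

Hence $\sum_t\tilde E_t(\xi_t)=|\xi|^2+\frac7{12}V(\xi)+O(N(\xi))$.

Put $\alpha=N(g)+\varepsilon$. By (22) and $|\nabla V|^2\le9N$, the concave function $\zeta\mapsto2\langle g,g+\zeta\rangle-\sum_t\tilde E_t(g_t+\zeta_t)$ equals

$$|g|^2-\tfrac7{12}V(g)-|\zeta|^2+O(\sqrt\alpha\,|\zeta|+\alpha)\qquad\text{for }|\zeta|\le1.$$

If $\alpha$ is below a small absolute constant $\alpha_0$, this function is smaller on the unit sphere than at $0$. Its supremum is then attained in the unit ball, and $\Lambda\le|g|^2-\frac7{12}V(g)+C\alpha$. Consequently, for a large absolute $C_3$,

$$e^{-\Lambda}\ge e^{-|g|^2}F(g),\qquad F=1+\tfrac7{12}V-V^2-C_3(N+\varepsilon).\tag{24}$$

This also holds when $\alpha\ge\alpha_0$, since then $F(g)\le2-C_3\alpha_0\le0$.

### B.2. Fourier Representation

Expand $F(G/\sqrt3)=\sum_{k=0}^6F_k(G)$ into Hermite components of degree $k$. Put

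$$\check F=\sum_k(-i/\sqrt2)^kF_k(G),\qquad\theta=\sqrt{2/3}\,G.$$

Then, for every $z\in\mathbf R^d$,

$$3^{d/2}e^{-|z|^2}F(z)=\mathbf E\big[e^{i\langle\theta,z\rangle+|\theta|^2/2}\check F\big].\tag{25}$$

To verify this identity, take the generating function $F(z)=e^{\sqrt3\langle b,z\rangle-|b|^2/2}$, for which $\check F=e^{-i\langle b,G\rangle/\sqrt2+|b|^2/4}$. In this case (25) follows from $\mathbf Ee^{i\langle G,\zeta\rangle+|G|^2/3}=3^{d/2}e^{-3|\zeta|^2/2}$. Differentiation at $b=0$ gives it for all polynomials.

Average (25) over $z=g$ under $P(\cdot|w)$. With (24) this yields

$$3^{d/2}\sum_yP(y|w)e^{-\Lambda}\ge\mathbf E[\Psi\check F],\qquad\Psi=\prod_t\varphi_t(\theta_t)e^{v_t\theta_t^2/2},\tag{26}$$

where $\varphi_t$ is the characteristic function of a centered Bernoulli variable with parameter $p(u_t)$. The expectation on the right is real.

The passage from $F(G/\sqrt3)$ to $\check F$ preserves the mean and contracts the $L^2$ norm. So (23) and the equivalence of norms give

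$$\mathbf E\check F=1-O(\varepsilon),\qquad\|\check F-1\|_2\le C\sqrt\varepsilon,\qquad\|\check F\|_8\le C.\tag{27}$$

### B.3. Error of the Gaussian Approximation

Let $f(s)=1.1\int_0^{|s|}\min(1,10r)\,dr$. This function is $1.1$-Lipschitz and satisfies $f(s)\le C\min(|s|,s^2)$. Also $f(s)\ge s^2/2$ for $|s|\le1$, and $f(s)\ge|s|$ for $|s|\ge1$. Hence $f(s)^2\ge s^2-2+2\cos s$. Since $|\varphi_t(s)|^2=1-2v_t(1-\cos s)$, we get

$$|\varphi_t(s)|\,e^{v_ts^2/2}\le e^{v_tf(s)^2/2}.\tag{28}$$

The variable $W=(\sum_tv_tf(\theta_t)^2)^{1/2}$ is a $\sigma$-Lipschitz function of $G$, with $\sigma^2=\frac23(1.1)^2<\frac56$. Also $\mathbf EW^2\le C\,\mathbf EN(G)\le C$. Gaussian concentration therefore gives

$$\|e^{W^2/2}\|_{6/5}\le C.\tag{29}$$

Define

$$\chi_t(s)=\begin{cases}\varphi_t(s)\,e^{v_ts^2/2+iv_t\gamma_ts^3/6},&\ell_t\le1,\\ \varphi_t(s)\,e^{v_ts^2/2},&\ell_t>1.\end{cases}$$

We claim that $|\chi_t(s)-1|$ is at most $Cv_ts^4e^{v_tf(s)^2/2}$ in the first case, and at most $Cv_ts^2e^{v_tf(s)^2/2}$ in the second.

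In the first case with $|s|\le1$, this follows from $\log\varphi_t(s)=-v_ts^2/2-iv_t\gamma_ts^3/6+O(v_ts^4)$. The remaining cases follow from $|e^{iv_t\gamma_ts^3/6}-1|\le v_t|s|^3$ and

$$|\varphi_t(s)e^{v_ts^2/2}-1|\le v_ts^2e^{v_ts^2/2}\le2v_ts^2e^{v_tf(s)^2/2}.$$

Telescope the product $\prod_t\chi_t(\theta_t)=\Psi e^{iV(\theta)/6}$ and use (28). This gives $|\Psi e^{iV(\theta)/6}-1|\le CN(\theta)e^{W^2/2}$, and hence

$$\big|\Psi-1+\tfrac i6V(\theta)\big|\le CN(\theta)e^{W^2/2}+V(\theta)^2.$$

By (23), (29) and Hölder's inequality with $\frac78=\frac1{24}+\frac56$, the right side has $L^{8/7}$ norm at most $C\varepsilon$. Since $\mathbf EV(\theta)=0$, we conclude from (23) and (27) that

$$\mathbf E[\Psi\check F]=\mathbf E\check F-\tfrac i6\mathbf E\big[V(\theta)(\check F-1)\big]+O(\varepsilon\|\check F\|_8)=1+O(\varepsilon).$$

Together with (26), this proves the lemma. ∎
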